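\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dv}{div}

\title{Uniqueness and H\"older stability of joint image reconstruction and motion estimation for generic templates in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

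\begin{document}
\maketitle

\begin{abstract}
In dynamic tomography each state of a deforming object is seen from one direction only. The existence of minimizers for models of joint image reconstruction and motion estimation leaves open whether such data determine the image and its motion. We prove that they do, in three dimensions, for almost every template in the sense of prevalence. As in the model of Chen, Gris and \"Oktem, a bounded template of bounded variation is transported, with its intensity preserved, by an $H^s$ velocity field ($s>5/2$) that vanishes outside the image domain. One parallel projection is recorded at each time, and its direction runs at least twice around an analytic curve satisfying Tuy's condition. The gradients of the true and competing velocities are assumed not to exceed a fixed small multiple of the rotation rate. Then the data determine the template and the entire flow, including the motion along the rays, with H\"older stability under a priori norm bounds. As a consequence, the minimizers of the time-discretized model, constrained by these bounds, converge to the true template and flow at an algebraic rate. In general neither the genericity nor the speed bound can be dropped.
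\end{abstract}

\noindent\textbf{Keywords.} Dynamic tomography, joint image reconstruction and motion estimation, uniqueness, H\"older stability, bounded variation, transport equation

\section{Introduction}

Tomography of the heart or the lung has to cope with an object that deforms while it is scanned. A scanner with one source records a single projection of each state, so no state can be reconstructed from its own data. Joint image reconstruction and motion estimation ties the states together by writing them as deformations of one template. In the model of \cite{CGO} the template has bounded variation and the deformations form a flow of diffeomorphisms. The existence of minimizers for this model is the subject of \cite{WC}. A minimizer can be trusted, however, only if the data determine the unknowns, and a count of variables suggests that they do not. In three dimensions the data form one function of three variables, while the velocity alone consists of three functions of four variables. Moreover, a point that moves along a ray does not move on the detector.

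Joint variational models with an optical flow constraint were analyzed in \cite{BDS,Betal}, and a survey is given in \cite{HOS}. For a known template, the authors of \cite{CO} proved existence, stability and convergence for indirect diffeomorphic registration (see also \cite{LNOS}). Such results concern the regularization method. They do not show that only one motion is consistent with the data.

Much more is known when the motion is given. Special deformations can be compensated exactly \cite{DRG}, and the singularities visible under a smooth planar motion were described in \cite{HQ}. The authors of \cite{FSU} proved injectivity and stability for generic families of curves, with data that are overdetermined in three dimensions. For a source moving on a curve, an approximate inversion formula for smooth deformations was constructed in \cite{Kat}. When the motion is unknown, the recovery results of which we are aware concern finitely many motion parameters per time. They include unknown view angles in the plane \cite{BB}, rigid motions in space by the method of common lines \cite{vH,ERSS}, and point masses with constant velocities \cite{AARW}. A method for rigidly moving Gaussian particles was proposed recently in \cite{BOY}.

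\textbf{Contributions.} We work in three dimensions, with the template space $BV\cap L^\infty$ and the intensity-preserving action of \cite{WC}. The velocities are square integrable in time with values in $H^s$, $s>5/2$, and vanish outside the image domain. The direction of the single parallel projection runs at least twice around an analytic Tuy curve, and all velocity gradients are bounded by a small multiple of the rotation rate. This limits the strain per turn, but not the total deformation. Theorem~\ref{thm:main} states that, for every template $f$ in a prevalent set,
\[
 \|f-g\|_{L^2}+\sup_t\|\phi^v_t-\phi^w_t\|_{L^\infty}
 \le C\,\bigl(\text{distance between the data of $(f,v)$ and $(g,w)$}\bigr)^{\kappa}.
\]
Here $\phi^v$ is the flow of $v$, and $\kappa>0$ depends only on $s$. The constant depends on $f$ and on a priori bounds for $g,v,w$. Only $f$ is generic, and $(g,w)$ need not be close to $(f,v)$. To our knowledge this is the first theorem in which one projection per time determines both an unknown image and an unknown nonparametric deformation. Corollary~\ref{cor:rate} deduces a convergence rate for the constrained time-discretized model. Proposition~\ref{prop:sharp} shows that uniqueness can fail for templates that are smooth in a ball, for the mass-preserving action, and without a speed bound.

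The proof has three parts. First, the common line identity \cite{vH} is localized so that it survives a deformation; a related localization of Grangeat's formula appears in \cite{Kat}. Second, a counting argument based on Maurey's sampling method \cite{Pis} shows that these identities can be applied to one small inclusion at a time, although the shadows of the inclusions overlap. This determines the paths on the detector and the Jacobians, up to a relabelling of the points. Third, a stability estimate for known motion removes the relabelling and gives the motion along the rays. That estimate combines an energy identity of Mukhometov type \cite{Muk} with the commutator method of DiPerna and Lions \cite{DL}.

\textbf{Outline.} Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:known} treats a known motion, and Section~\ref{sec:motion} identifies an unknown one. The main theorem and its consequences are in Section~\ref{sec:main}.

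\section{Mathematical preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\R^3$ is a bounded open set with Lipschitz boundary, and $Q$ is a ball containing its $1$-neighbourhood. We write $\psi_\eps$ for the standard radial mollifier. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. We shall use the following commutator estimate.

\begin{lemma}[Calder\'on \cite{Cal}]\label{lem:cal}
Let $m$ be smooth on $\R^3\setminus\{0\}$ and homogeneous of degree zero, and let $v$ be a Lipschitz vector field. Then $\|[v\cdot\nabla,m(D)]U\|_{L^2}\le C_m\|Dv\|_{L^\infty}\|U\|_{L^2}$.
\end{lemma}

\subsection{Space of templates}

Let $\X=BV(\Omega)\cap L^\infty(\Omega)$, with norm $\|f\|_\X=\|f\|_{L^\infty}+|Df|(\Omega)$. Templates are extended by zero. The derivative of the extension is supported in $\overline\Omega$ and satisfies $|Df|(\R^3)\le C\|f\|_\X$. For $u\in L^2(\R^3)$ put
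\[
 \varpi(u,\eps)^2=\eps^{-3}\iint_{|x-x'|\le\eps}|u(x)-u(x')|^2\,dx\,dx'.
\]

\begin{lemma}\label{lem:bv}
Let $f\in\X$. Then $\varpi(f,\eps)\le C\eps^{1/2}\|f\|_\X$. If $\Phi_1,\Phi_2$ are $L$-bi-Lipschitz bijections of $\R^3$ with $|\Phi_1-\Phi_2|\le d$ on $\Omega$, then $\|f\circ\Phi_1^{-1}-f\circ\Phi_2^{-1}\|_{L^1}\le C_Ld\|f\|_\X$.
\end{lemma}

\begin{proof}
The first bound follows from $\|f(\cdot+z)-f\|_{L^1}\le|z|\,|Df|(\R^3)$. For the second, the inverses differ by at most $Ld$ on $\Phi_1(\Omega)\cup\Phi_2(\Omega)$. Replacing $f$ by $f_d=f*\psi_d$ costs $C_Ld\,|Df|(\R^3)$. It remains to integrate the bound $|f_d(x)-f_d(x')|\le C_Ld^{-2}|Df|(B(x,(L+1)d))$, valid for $|x-x'|\le Ld$.
\end{proof}

\subsection{Flows of diffeomorphisms}

Let $\V$ be a Hilbert space of vector fields that vanish outside $\Omega$, continuously embedded in $H^s(\R^3;\R^3)$ for some $s>5/2$. This is the whole range in which $H^s$ embeds in $C^1$. Put $\alpha=\min\{1/2,s-5/2\}$. For parameters $\lambda,\omega$ specified below and $M\ge1$, define
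\[
 \U_M=\bigl\{v\in L^2([0,1],\V):\ \|v\|_{L^2([0,1],\V)}\le M,\ \ \|Dv_t\|_{L^\infty}\le\lambda\omega\ \text{for a.e. }t\bigr\},
\]
where matrices carry the operator norm. The flow of $v$ is defined by $\partial_t\phi^v_t=v_t\circ\phi^v_t$, $\phi^v_0=\Id$, and we write $J^v_t=\det D\phi^v_t$.

The following facts hold uniformly for $v\in\U_M$. Outside $\Omega$ we have $\phi^v_t=\Id$ and $J^v_t=1$. By Gronwall's lemma the maps $\phi^v_t$ are bi-Lipschitz, and $\phi^v_t(x)$ and $D\phi^v_t(x)$ are Lipschitz in $t$. By \cite[Lemma 3.5 and Theorem 4.4]{BV}, the maps $\phi^v_t-\Id$ are bounded in $H^s$, hence in $C^{1,\alpha}$.

\subsection{Problem setting}\label{sec:setting}

Let $\Theta:\R\to S^2$ be real analytic and $1$-periodic, with $\Theta'\ne0$. We assume the parallel beam form of Tuy's condition \cite{Tuy}:
\begin{equation}\label{eq:tuy}
 \text{for every $a\in S^2$ there is $\tau$ with}\quad a\cdot\Theta(\tau)=0\quad\text{and}\quad a\cdot\Theta'(\tau)\ne0 .
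\end{equation}
In particular $\Theta$ lies in no plane through the origin. An example is the saddle curve obtained by normalizing $(\cos2\pi\tau,\sin2\pi\tau,b\cos4\pi\tau)$, for any $b\ne0$. Indeed, a nonzero trigonometric polynomial of degree at most two with mean zero changes sign at least twice and has at most four zeros with multiplicity, so it has a simple zero.

The view direction at time $t\in[0,1]$ is $\theta_t=\Theta(\omega t)$, where $\omega\ge2$ is the number of turns. The number $\lambda\in(0,1)$ is fixed sufficiently small, \emph{depending only on $\Theta$}. Let $\Pi_t$ be the orthogonal projection onto the detector plane $\theta_t^\perp$. The data of the pair $(f,v)$ are
\[
 \A^v_tf=\mathcal T_t\bigl(f\circ(\phi^v_t)^{-1}\bigr),\qquad
 \mathcal T_tu(p)=\int_\R u(p+\tau\theta_t)\,d\tau,\quad p\in\theta_t^\perp .
\]
We measure the distance between two sets of data by
\[
 \delta(f,v;g,w)=\sup_{t\in[0,1]}\|\A^v_tf-\A^w_tg\|_{L^1}.
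\]
Given measurements $g_i\in L^2(\theta_{t_i}^\perp)$ at the times $t_i=i/T$, the time-discretized functional of \cite{CGO,WC} is
\begin{equation}\label{eq:model}
 \mathcal J(g,w)=\frac1T\sum_{i=1}^T\Bigl(\|\A^w_{t_i}g-g_i\|_{L^2}^2+\mu_2\int_0^{t_i}\|w_\tau\|_\V^2\,d\tau\Bigr)+\mu_1|Dg|(\Omega).
\end{equation}

\begin{definition}[Stable template]
A template $f\in\X$ is \emph{$\kappa$-stable} if for every $M$ there is $C$ such that
\begin{equation}\label{eq:stable}
 \|f-g\|_{L^2}+\sup_{t\in[0,1]}\|\phi^v_t-\phi^w_t\|_{L^\infty}\le C\,\delta(f,v;g,w)^\kappa
\end{equation}
for all $v,w\in\U_M$ and all $g\in\X$ with $\|g\|_\X\le M$.
\end{definition}

A Borel set $\mathscr S\subset\X$ is \emph{prevalent} \cite{HSY} if there is a random element $\zeta$, with values in a compact subset of $\X$, such that $f_*+\zeta\in\mathscr S$ almost surely for every $f_*\in\X$. Our $\zeta$ is a sum of small faint inclusions.

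\begin{definition}[Random texture]\label{def:texture}
Fix $\beta>0$ and $h\in BV(\R^3)\cap L^\infty$ with support in the closed unit ball and $\int h=1$. For $r=2^{-1},2^{-2},\dots$ let
\[
 G_r=\{x\in2r\mathbb Z^3:\overline B(x,r)\subset\Omega\},\qquad h_x=h\bigl((\cdot-x)/r\bigr).
\]
Draw $n=r^{-2}$ points $x_1,\dots,x_n$ uniformly from $G_r$, independently of each other and of the other scales. Put
\[
 \zeta_r=r^\beta\sum_{x\in\{x_1,\dots,x_n\}}h_x,\qquad \zeta=\sum_r\zeta_r ,
\]
where a repeated point is counted once, and $\zeta_r=0$ if $G_r$ is empty.
\end{definition}

Each $\zeta_r$ takes finitely many values, and $\|\zeta_r\|_\X\le Cr^\beta$. Hence $\zeta$ takes its values in a compact subset of $\X$.

Below, the constants $c,C>0$ may depend on $\Omega,\V,\Theta,\omega,M,h,\beta$ and the background $f_*$. The constants $c_0,C_0$ depend only on $\Theta$.

\section{Stability for a known motion}\label{sec:known}

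The estimate of this section will be applied to a difference of templates and also to a Jacobian determinant. Its proof uses only the Lipschitz bound on the velocity.

\begin{theorem}[Known motion]\label{thm:known}
Let $v\in\U_M$, and let $u\in L^2(\R^3)$ be supported in $Q$. For $0<\eps\le1$,
\[
 \|u\|_{L^2}\le C\Bigl(\varpi(u,\eps)+\eps^{-3}\sup_t\|\A^v_tu\|_{L^1}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm, $\partial_a=a\cdot\nabla$, $\delta=\sup_t\|\A^v_tu\|_{L^1}$ and $\mathcal E=\eps^{-3}\delta\|u\|$. We rescale time and keep the first two turns. Thus $t\in[0,2]$, $\theta_t=\Theta(t)$ and $\|Dv_t\|_{L^\infty}\le\lambda$.

\emph{Step 1: mollification.} Let $u_t=u\circ(\phi^v_t)^{-1}$ and $U_t=\psi*u_t$, where $\psi=\psi_{c\eps}$. The residual $R=\dot U+v\cdot\nabla U$ is
\[
 R_t(z)=\int u_t(z')\bigl[(v_t(z)-v_t(z'))\cdot\nabla\psi(z-z')+\dv v_t(z')\,\psi(z-z')\bigr]dz'.
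\]
The bracket has integral zero in $z'$ and is bounded by $C\eps^{-3}$. Since the flow is bi-Lipschitz, for small $c$ we obtain
\begin{equation}\label{eq:R}
 \|R_t\|+\|u-U_0\|\le C\varpi(u,\eps).
\end{equation}
Let $E_t(z)=(\mathcal T_tU_t)(\Pi_tz)\,\chi(\theta_t\cdot z)/\int\chi$. The integrals of $U_t-E_t$ along the lines of direction $\theta_t$ vanish. Hence $U=\partial_\theta F+E$, where $F_t(z)=\int_{-\infty}^0(U_t-E_t)(z+\tau\theta_t)\,d\tau$ is supported in a fixed ball. The functions $U,E,F$ are Lipschitz in time with values in every Sobolev space. Each derivative in space or time costs a factor $\eps^{-1}$, and $\mathcal T_tU_t$ is a planar mollification of $\A^v_tu$. Therefore
\begin{equation}\label{eq:FE}
 \|F\|_{H^2}+\|\dot F\|_{H^1}\le C\eps^{-2}\|u\|,\qquad \|E\|\le C\min\{\|u\|,\eps^{-1}\delta\}.
\end{equation}

\emph{Step 2: localization in direction.} By \eqref{eq:tuy} and compactness there are $c_0,\tau_0\in(0,1/2)$ with the following property. For each unit vector $a$, after replacing $a$ by $-a$ if necessary, there is $t_a\in[1/2,3/2]$ with $a\cdot\theta_{t_a}=0$ and
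\begin{equation}\label{eq:pos}
 (a\cdot\xi)(\dot\theta_t\cdot\xi)\ge c_0|\xi|^2
\end{equation}
whenever $|t-t_a|\le\tau_0$ and $\xi$ is within the angle $\tau_0$ of $\pm a$. Let $\tau_1\le\tau_0/2$. Take a finite partition of unity by smooth even multipliers $0\le m\le1$, homogeneous of degree zero, each supported within the angle $\tau_1$ of some $\pm a$.

For one such $m$, let $W,H,E'$ be the images of $U,F,E$ under $m(D)$. Then
\[
 W=\partial_\theta H+E',\qquad \dot W+v\cdot\nabla W=R',\qquad \|R'\|\le\|R\|+C_m\lambda\|U\|,
\]
by Lemma~\ref{lem:cal}. Put $X=\sup_t\|U_t\|$ and $Y=\lambda X+\operatorname{ess\,sup}_t\|R'_t\|$. The transport equation for $W$ gives
\begin{equation}\label{eq:osc}
 \sup_t\|W_t\|\le\inf_t\|W_t\|+4Y.
\end{equation}

\emph{Step 3: the energy identity.} Let $P(t)=\int\partial_aH\,(\partial_\theta H+2E')\,dz$. Differentiation and integration by parts give
\[
 \dot P=-\int\partial_aH\,\partial_{\dot\theta}H+2\int\partial_aH\,\dot W+2\int E'\,\partial_a\dot H .
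\]
Insert $\dot W=R'-v\cdot\nabla\partial_\theta H-v\cdot\nabla E'$. The terms containing $E'$ are $O(\mathcal E)$ by \eqref{eq:FE}. The identity
\[
 2\,\partial_aH\,\partial_k\partial_\theta H=\partial_k(\partial_aH\,\partial_\theta H)+\partial_\theta(\partial_aH\,\partial_kH)-\partial_a(\partial_kH\,\partial_\theta H)
\]
moves one derivative onto $v$ and shows that $|2\int\partial_aH\,v\cdot\nabla\partial_\theta H|\le5\lambda\|\nabla H\|^2$. With \eqref{eq:pos} and Plancherel's theorem we find
\[
 -\dot P\ge(c_0-5\lambda)\|\nabla H\|^2-2Y\|\nabla H\|-C\mathcal E,\qquad |P|\le\|\nabla H\|\,\|W\|+C\mathcal E .
\]
Let $\lambda\le c_0/10$. Multiply the first inequality by $\chi(2(t-t_a)/\tau_0)^2$, integrate by parts in time, and use Young's inequality. This yields
\[
 \int_{|t-t_a|\le\tau_0/2}\|\nabla H\|^2dt\le C_0\bigl(\sup_t\|W_t\|^2+Y^2\bigr)+C\mathcal E .
\]

\emph{Step 4: absorption.} For $|t-t_a|\le\tau_1$ we have $|\theta_t\cdot\xi|\le C_0\tau_1|\xi|$ on the support of $m$. Thus $\|W\|^2\le C_0\tau_1^2\|\nabla H\|^2+C\mathcal E$ at these times. Averaging over them gives
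\[
 \inf_t\|W_t\|^2\le C_0\tau_1\bigl(\sup_t\|W_t\|^2+Y^2\bigr)+C\mathcal E ,
\]
with $C_0$ independent of $\tau_1$. Fix $\tau_1$ so small that this and \eqref{eq:osc} imply $\sup_t\|W_t\|\le C_0Y+C\mathcal E^{1/2}$. The partition now depends only on $\Theta$. Summing over it, we get
\[
 X\le C_0\lambda X+C\varpi(u,\eps)+C\mathcal E^{1/2}.
\]
For $\lambda\le1/(2C_0)$, this and \eqref{eq:R} give $\|u\|\le C\varpi(u,\eps)+C(\eps^{-3}\delta\|u\|)^{1/2}$. The theorem follows.
\end{proof}

\section{Identification of the motion}\label{sec:motion}

The \emph{track} of a point $x$ is its path on the detector,
\[
 \gamma^v_t(x)=\Pi_t\phi^v_t(x).
\]
In this section $r$ is a sufficiently small dyadic number, and
\[
 \rho=r^\beta,\qquad\eta=\rho^5,\qquad K=\rho^{-50},\qquad\Lambda=2r\mathbb Z^3\cap Q .
\]
The symbol $K^{O(1)}$ denotes a power of $K$ with an absolute exponent. We take $\beta\le\beta_0(s)$ so small that each of the finitely many such powers below is at most $r^{-\alpha/100}$.

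We use only the times in $\T=\{1/q,2/q,\dots,1\}$, where $q=\lceil r^{-1/2}\rceil$. Subsets of $\T$ and $\T^2$ are measured by the normalized counting measure, written $|\cdot|_\T$, and $\av$ denotes an average. An interval of length $\ell$ has measure $\ell+O(r^{1/2})$. The restriction to $\T$ keeps the number of distinguishable flows small.

\begin{lemma}[Representatives]\label{lem:net}
There is a set of at most $\exp(Cr^{-1.82})$ elements of $\U_M$ such that every $v\in\U_M$ has a representative $\tilde v$ in this set with
\[
 \|\phi^v_t-\phi^{\tilde v}_t\|_{L^\infty}\le r^{1.1},\qquad\|D\phi^v_t-D\phi^{\tilde v}_t\|_{L^\infty}\le Cr^{\alpha/2}\qquad(t\in\T).
\]
\end{lemma}

\begin{proof}
A bounded set of $H^s$ functions on a cube is covered by $\exp(C\eps^{-3/s})$ sets of diameter $\eps$ in $L^\infty$ \cite{BS}. Apply this with $\eps=r^{1.1}$ at each $t\in\T$, note that $3/s<6/5$, and choose one velocity in each resulting class. The bound on the derivatives follows by interpolation with the $C^{1,\alpha}$ bound.
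\end{proof}

\subsection{Geometry of the tracks}

\begin{lemma}[Transversality]\label{lem:trans}
Let $v\in\U_M$. Let $d_t=\phi^v_t(x)-\phi^v_t(x')$ with $x\ne x'$, or $d_t=D\phi^v_t(x)z$ with $z\ne0$. Then the set $\{t\in[0,1]:|\Pi_td_t|\le\eps|d_t|\}$ is covered by $C$ intervals of length $C\eps$. In particular,
\begin{equation}\label{eq:sep}
 \max_t|\gamma^v_t(x)-\gamma^v_t(x')|\ge c|x-x'|,\qquad\max_t|D\gamma^v_t(x)z|\ge c|z| .
\end{equation}
\end{lemma}

\begin{proof}
The unit vector $d_t/|d_t|$ is $\lambda\omega$-Lipschitz in $t$. At the times in question it is within $2\eps$ of $\theta_t$ or of $-\theta_t$. There is $c_0$ such that $|\theta_t-\theta_{t'}|\ge c_0\omega|t-t'|$ for $\omega|t-t'|\le c_0$. Let $\lambda\le c_0/2$. Then two such times with the same sign and with $\omega|t-t'|\le c_0$ satisfy $c_0\omega|t-t'|\le8\eps$. This gives the covering. Taking $\eps$ small gives \eqref{eq:sep}.
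\end{proof}

\begin{lemma}[Few tracks follow a given path]\label{lem:count}
Let $v\in\U_M$ and $L\ge1$, and let $(p_t)_{t\in\T}$ be any points. For $x\in\Lambda$ put $o(x)=|\{t:|\gamma^v_t(x)-p_t|\le Lr\}|_\T$. Then, for $r^{1/8}\le\eps\le1$,
\[
 \#\{x:o(x)\ge\eps\}\le CL^3\eps^{-7},\qquad r^3\sum_xo(x)\le CL^2r^2,\qquad r^3\sum_xo(x)^2\le CL^3r^{17/8}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trans}, if $|x-x'|\ge CLr\eps^{-2}$, the sets of times defining $o(x)$ and $o(x')$ meet in measure at most $\eps^2/8$. There cannot be $\lceil2/\eps\rceil\le3/\eps$ points so separated with $o\ge\eps$, since the union of their sets would have measure at least $2-9/16$. Hence $\{o\ge\eps\}$ is covered by $3/\eps$ balls of radius $CLr\eps^{-2}$, which gives the first bound. At each time at most $CL^2/r$ points of $\phi^v_t(\Lambda)$ lie in a tube of radius $Lr$. This gives the second bound. For the third, split the sum at $\eps=r^{1/8}$.
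\end{proof}

\begin{lemma}[Linked intervals]\label{lem:link}
There are a finite partition of $[0,1]$ into at least two intervals and a connected graph on these intervals, depending only on $\Theta$ and $\omega$, with the following property. Let $w\in\U_M$, $y\in\R^3$, $B_t=D\phi^w_t(y)$ and $e_t=B_t^{-1}\theta_t$. If $I,I'$ are linked in the graph and $t'\in I'$, then $|e_t\times e_{t'}|\ge c$ for $t\in I$. Moreover, for every $z$ not parallel to $e_{t'}$, the set
\[
 \{t\in I:|(e_t\times e_{t'})\cdot z|\le\eps|e_{t'}\times z|\}
\]
is covered by $C$ intervals of length $C\eps$.
\end{lemma}

\begin{proof}
Let $\Delta(\tau,\tau')=\det(\Theta(\tau),\Theta'(\tau),\Theta(\tau'))$, and fix $\tau$. If $\Delta(\tau,\cdot)$ vanished identically, $\Theta$ would lie in a plane through the origin. If $\Delta(\cdot,\tau)$ did, the projection of $\Theta$ onto $\Theta(\tau)^\perp$ would have constant direction on an interval, with the same consequence by analyticity. So the product of these two analytic functions is not identically zero. By compactness there is $c_0$ such that every $\tau$ has a partner $\tau'$ with $|\Delta(\tau,\tau')|,|\Delta(\tau',\tau)|\ge2c_0$.

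Divide $[0,1]$ into equal intervals. Link $I$ and $I'$ if on $I\times I'$ we have $\omega|t-t'|\le2$ and $|\Delta(\omega t,\omega t')|,|\Delta(\omega t',\omega t)|\ge c_0$. If the intervals are short, two consecutive ones are both linked to an interval containing a partner of their common endpoint. Hence the graph is connected.

On a linked pair we have $B_tB_{t'}^{-1}=\Id+O(\lambda)$ and $|\dot B_tB_t^{-1}|\le\lambda\omega$. Therefore
\[
 \det(e_t,\dot e_t,e_{t'})=\omega(\det B_t)^{-1}\bigl(\Delta(\omega t,\omega t')+O(\lambda)\bigr)\quad\text{for a.e. }t\in I,
\]
with an implied constant depending only on $\Theta$. For small $\lambda$ this determinant has constant sign and modulus at least $c$. Thus $|e_t\times e_{t'}|\ge c$, and the polar angle of the projection of $e_t$ onto $e_{t'}^\perp$ is a bi-Lipschitz function of $t\in I$. The covering follows because $(e_t\times e_{t'})\cdot z=e_t\cdot(e_{t'}\times z)$.
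\end{proof}

\subsection{Local consistency conditions}

A \emph{test} is a family $\Psi=(\Psi_t)_{t\in\T}$ with $\Psi_t\in C^1_c(\theta_t^\perp;\R^3)$. Its backprojection is
\[
 \B^v\Psi=\av_t\B^v_t\Psi_t,\qquad \B^v_t\Psi_t(x)=J^v_t(x)\,D\phi^v_t(x)^{-1}\Psi_t(\gamma^v_t(x)).
\]
Let $\dv\Psi_t$ be the planar divergence of $\Pi_t\Psi_t$. For $f\in\X$,
\begin{equation}\label{eq:dual}
 \int\B^v_t\Psi_t\cdot dDf=-\int f\,J^v_t\,(\dv\Psi_t)\circ\gamma^v_t\,dx=-\int_{\theta_t^\perp}\dv\Psi_t\ \A^v_tf\,dp .
\end{equation}
For smooth $f$ this follows by a change of variables and an integration by parts. The general case follows by mollification, since $\B^v_t\Psi_t$ is continuous.

We next define tests that respond strongly to one inclusion moving with $v$ and weakly to everything moving with $w$.

\begin{definition}[Certificate]\label{def:cert}
Let $v,w\in\U_M$ and $x\in G_r$. An \emph{anchor} of $x$ is the track, under $v$ or $w$, of a point of $\Lambda$ that stays within $Kr$ of $\gamma^v_t(x)$ on a subset of $\T$ of measure at least $1/K$. A \emph{certificate} at $x$ for $(v,w)$ is a test $\Psi$, together with an anchor $(p_t)$ of $x$, such that
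\begin{enumerate}
\item[(a)] $\operatorname{supp}\Psi_t\subset B(p_t,Kr)$ and $|\Psi_t|+r|D\Psi_t|\le K$ for all $t\in\T$;
\item[(b)] $\int\B^v\Psi\cdot dDh_x\ge r^2$;
\item[(c)] $|\B^w\Psi|\le\eta$ on $\overline\Omega$.
\end{enumerate}
\end{definition}

\begin{proposition}[Matching of tracks and Jacobians]\label{prop:match}
If $x\in G_r$ has no certificate for $(v,w)$, there is $y\in Q$ with
\[
 |\gamma^w_t(y)-\gamma^v_t(x)|+|J^w_t(y)-J^v_t(x)|\le C\rho\qquad\text{for all }t\in[0,1].
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a point that follows $x$ for a short time.} For a large constant $C_1$ consider
\[
 \Psi_t(\gamma^v_t(x)+rp)=-C_1\,p\,\chi(|p|/C_1),\qquad p\in\theta_t^\perp .
\]
This test satisfies (a), with the track of $x$ as anchor. Its divergence is $-2C_1/r$ on $\gamma^v_t(\overline B(x,r))$, so it satisfies (b) by \eqref{eq:dual}. Hence (c) fails at some point. The $w$-track of that point is within $2C_1r$ of $\gamma^v_t(x)$ on a set of measure at least $c\eta$. Let $y$ be a nearest point of $\Lambda$, and put $a_t=(\gamma^v_t(x)-\gamma^w_t(y))/r$. Then
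\begin{equation}\label{eq:start}
 |\{t:|a_t|\le C\}|_\T\ge c\eta .
\end{equation}
In particular $\gamma^w(y)$ is an anchor of $x$. Define
\[
 j_t=\frac1{J^w_t(y)}\int h(z)J^v_t(x+rz)\,dz=\frac{J^v_t(x)}{J^w_t(y)}+O(r^\alpha).
\]
This function is uniformly Lipschitz, and $j_0=1$, $j_t\ge c$.

\emph{Step 2: local common lines.} Let $B_t,e_t$ be as in Lemma~\ref{lem:link}. Fix linked intervals $I,I'$ and a number $1\le A\le\rho^{-6}$. Put $R=\rho^{-46}$ and $\chi_A(\tau)=-\tau\chi(\tau/A)$. For $(t,t')\in(I\times I')\cap\T^2$ let $\xi=e_t\times e_{t'}/|e_t\times e_{t'}|$. For $\sigma\in\{t,t'\}$ define
\[
 \Phi_\sigma(\gamma^w_\sigma(y)+rp)=\frac{B_\sigma\xi}{\det B_\sigma}\,\chi_A(\xi\cdot B_\sigma^{-1}p)\,\chi(|p|/R),\qquad
 N_\sigma=r^{-2}\int\B^v_\sigma\Phi_\sigma\cdot dDh_x .
\]
Both depend on the pair $(t,t')$. Since $B_\sigma^{-\top}\xi\perp\theta_\sigma$, we have $\dv\Phi_\sigma=-1/(r\det B_\sigma)$ where $|\xi\cdot B_\sigma^{-1}p|\le A$ and $|p|\le R$. So \eqref{eq:dual} gives
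\begin{equation}\label{eq:N}
 N_\sigma=j_\sigma\ \text{ if }\ 1+|a_\sigma|\le cA,\qquad N_\sigma=0\ \text{ if }\ |\xi\cdot B_\sigma^{-1}a_\sigma|\ge CA .
\end{equation}
Call $(t,t')$ \emph{exceptional} if $|N_t-N_{t'}|>\rho$. We claim that
\begin{equation}\label{eq:exc}
 \text{the exceptional pairs have measure at most }2\rho^7 .
\end{equation}

Otherwise there are a sign and a set $S$ with $|S|_\T\ge\rho^7$ on which $\pm(N_t-N_{t'})>\rho$. Define a test by
\[
 \Psi_\sigma=\pm\frac1{\rho q|S|_\T}\Bigl(\sum_{(t,t')\in S,\ t=\sigma}\Phi_t-\sum_{(t,t')\in S,\ t'=\sigma}\Phi_{t'}\Bigr).
\]
For either flow, $\B\Psi=\pm\rho^{-1}\av_S(\B_t\Phi_t-\B_{t'}\Phi_{t'})$. Hence (b) holds. So does (a), because $2R<K$ and $CA\rho^{-8}\le K$. We check (c) at a point $y+z$, using
\[
 \xi\cdot B_\sigma^{-1}\bigl(\gamma^w_\sigma(y+z)-\gamma^w_\sigma(y)\bigr)=\xi\cdot z+O(|z|^{1+\alpha}).
\]

If $|z|\le cRr$, then $\B^w_\sigma\Phi_\sigma(y+z)=\xi\,\chi_A(\xi\cdot z/r)+O(R^2r^\alpha)$ for both values of $\sigma$. The main terms cancel, and $|\B^w\Psi(y+z)|\le C\rho^{-1}R^2r^\alpha\le\eta$.

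If $cRr\le|z|\le r^{1/2}$, a pair contributes only if $|\xi\cdot z|\le\eps|z|$, where $\eps=C\rho^{40}\ge C'(A/R+r^{\alpha/2})$. The quantity $|e_{t'}\times z|$ is comparable to $|\Pi_{t'}B_{t'}z|$. By Lemma~\ref{lem:trans}, the times $t'$ with $|e_{t'}\times z|\le\sqrt\eps|z|$ have measure at most $C\sqrt\eps$. For every other $t'$, the contributing times $t$ have measure at most $C\sqrt\eps$ by Lemma~\ref{lem:link}. So the contributing pairs have measure at most $C\rho^{20}$.

If $|z|\ge r^{1/2}$, a pair contributes only if the tracks of $y+z$ and $y$ are within $2Rr$ at time $t$ or $t'$. By Lemma~\ref{lem:trans} such pairs have measure at most $CRr^{1/2}\le\rho^{20}$.

In the last two cases $|\B^w\Psi(y+z)|\le CA\rho^{-8}\rho^{20}\le C\rho^6\le\eta$. Thus $\Psi$ is a certificate. This contradiction proves \eqref{eq:exc}.

\emph{Step 3: propagation in time.} Suppose that $|a_t|\le A_0$ on a set $E\subset I\cap\T$ of measure $\eps\ge c\eta$, where $1\le A_0\le C/\eta$. Let $I'$ be linked to $I$. Apply Step 2 with $A=CA_0$, so that $N_t=j_t\ge c$ for $t\in E$. By \eqref{eq:exc}, for all $t'\in I'\cap\T$ outside a set of measure $4\rho^7/\eps\le\rho$, at least half of the pairs $(t,t')$ with $t\in E$ are not exceptional. For these pairs $N_{t'}\ne0$. By \eqref{eq:N} they satisfy $|\xi\cdot z|\le CA$, where $z=B_{t'}^{-1}a_{t'}$. Since $a_{t'}\perp\theta_{t'}$, we have $|e_{t'}\times z|\ge c|a_{t'}|$. If $a_{t'}\ne0$, Lemma~\ref{lem:link} gives $\eps/2\le C(A/|a_{t'}|+r^{1/2})$. In every case
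\[
 |a_{t'}|\le CA_0/\eps .
\]
Start from \eqref{eq:start} and repeat this argument along the connected graph. At the first step $A_0=C$ and $\eps\ge c\eta$. At the boundedly many later steps $\eps\ge c$. We conclude that, in each interval, $|a_t|\le C/\eta$ outside a set of measure $\rho$.

\emph{Step 4: the Jacobians.} Apply Step 2 with $A=\rho^{-6}$. By Step 3 and \eqref{eq:exc}, every point of a linked product $I\times I'$ is within $C\rho$ of a pair that is not exceptional and has $|a_t|,|a_{t'}|\le C/\eta$. At such a pair $|j_t-j_{t'}|\le\rho$ by \eqref{eq:N}, and the two tracks differ by at most $Cr/\eta\le\rho$. By Lipschitz continuity both bounds hold throughout $I\times I'$, with $C\rho$ in place of $\rho$. Since the graph is connected and $j_0=1$, we get $|j_t-1|\le C\rho$ on $[0,1]$.
\end{proof}

\subsection{Absence of certificates for random textures}

A certificate does not by itself contradict equality of the data, because its support also receives the shadows of the rest of the template. The next proposition shows that these shadows cannot cancel all the inclusions in a ball. If they did, a short sample would reveal too much about the random centres.

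\begin{proposition}\label{prop:random}
Fix $f_*\in\X$ and $M$, and let $f=f_*+\zeta$. Almost surely the following holds for all sufficiently small dyadic $r$. If $v,w\in\U_M$, $\|g\|_\X\le M$ and $\delta(f,v;g,w)\le r^4$, then every ball of radius $\rho$ centred in $\Omega$ contains a point of $G_r$ that has no certificate for the representatives $(\tilde v,\tilde w)$.
\end{proposition}

\begin{proof}
Fix $r$ and condition on $f'=f-\zeta_r$, which is independent of $x_1,\dots,x_n$. Let $M'\ge1$ be a deterministic bound for $|Df|(\R^3)+|Df'|(\R^3)+|Dg|(\R^3)$, independent of $r$. Put
\[
 b=\rho r^2,\qquad k=\lceil4M'\eta/b\rceil=\lceil4M'\rho^4n\rceil .
\]

\emph{Step 1: objects attached to a pair of representatives.} For each pair $(\tilde v,\tilde w)$ and each $x\in G_r$, fix a certificate $\Psi^x$ with anchor $(p^x_t)$ if there is one. Let $\mathcal Z$ consist of two disjoint copies of $\overline\Omega$ and one extra point. On the first copy put $\gamma=\gamma^{\tilde v}$ and $Z_x=\B^{\tilde v}\Psi^x$. On the second put $\gamma=\gamma^{\tilde w}$ and $Z_x=\B^{\tilde w}\Psi^x$. On both let
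\[
 o_x(z)=\av_t\chi\Bigl(\frac{|\gamma_t(z)-p^x_t|}{2Kr}\Bigr),\qquad Y_x=K^2r^{\alpha/5}o_x .
\]
Set $Z_x,o_x,Y_x$ equal to zero at the extra point, and everywhere if $x$ has no certificate. Then $|Z_x|\le CKo_x$ and $Y_x\le\eta$.

By the first bound of Lemma~\ref{lem:count}, each anchor serves at most $K^{O(1)}$ points $x$. Apply the other two bounds to the anchors, with the path $\gamma_t(z)$. Since $\#G_r\ge cr^{-3}$, for every $z\in\mathcal Z$ we get
\begin{equation}\label{eq:av}
 \av_{x\in G_r}Y_x(z)\le K^{O(1)}r^{2+\alpha/5},\qquad\av_{x\in G_r}|Z_x(z)|^2\le K^{O(1)}r^{17/8}.
\end{equation}

Regard the balls $\overline B(x,r)$ as subsets of the first copy, and let
\[
 U_x=\overline B(x,r)\cup\{|Z_x|>\eta\}.
\]
By (c), $U_x$ lies in the first copy. If $|Z_x(z)|>\eta$, the track of $z$ is within $Kr$ of $p^x_t$ on a set of measure at least $K^{-2}$. If also $z\in\overline B(x',r)$, the track of $x'$ is within $2Kr$ of $p^x_t$ on this set. Write $x\sim x'$ if $U_x$ meets $\overline B(x',r)$ or $U_{x'}$ meets $\overline B(x,r)$. Lemma~\ref{lem:count} now shows that each $z$ lies in at most $K^{O(1)}$ sets $U_x$, and that each $x$ is related to at most $K^{O(1)}$ points $x'$.

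Call $x$ \emph{loaded} if $|Df'|(U_x)>r^{5/2}$. By the bounded overlap, at most a fraction $K^{O(1)}r^{1/2}$ of $G_r$ is loaded. Call an index $j$ \emph{isolated} if $x_j$ is not loaded and $x_j\not\sim x_i$ for all $i\ne j$.

Finally, to points $z_1,\dots,z_k\in\mathcal Z$ and unit vectors $u_1,\dots,u_k$ we attach the functions
\[
 S_1(x)=\frac{M'}k\sum_{i=1}^kZ_x(z_i)\cdot u_i,\qquad S_2(x)=\frac{M'}k\sum_{i=1}^kY_x(z_i),\qquad S=|S_1|+S_2
\]
on $G_r$. On each copy, $Z_x$ and $Y_x$ have $C^\alpha$ norm at most $r^{-2}$. Rounding the $z_i$ and $u_i$ to fixed nets of mesh $r^{10/\alpha}$ therefore gives a function $S'$ with $|S-S'|\le b/32$. We call $L=\{S'\ge b/16\}$ a \emph{list}. It satisfies
\begin{equation}\label{eq:list}
 \{S\ge b/8\}\subset L\subset\{S\ge b/32\}.
\end{equation}
The family of all lists, over all pairs of representatives, is deterministic. The logarithm of its cardinality is at most $Cr^{-1.82}+Ck\log(1/r)\le C\rho^4n\log(1/r)$.

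\emph{Step 2: properties of the random centres.} With probability at least $1-e^{-1/r}$ the following hold.
\begin{enumerate}
\item[(i)] Every ball of radius $\rho$ centred in $\Omega$ contains $x_j$ for at least $c\rho^3n$ indices $j$.
\item[(ii)] For every pair of representatives, all but $K^{O(1)}r^{-1.9}$ indices are isolated.
\item[(iii)] Every list with $\#L\le\rho^4\#G_r$ contains $x_j$ for at most $\rho^{7/2}n$ indices $j$.
\end{enumerate}
For (i), cover $\Omega$ by $C\rho^{-3}$ balls of radius $\rho/2$ centred in $\Omega$. Each contains a fraction at least $c\rho^3$ of $G_r$, because $\Omega$ is Lipschitz. Chernoff's bound applies.

For (ii) and (iii) we use the following bound. If each of $n$ successive events has conditional probability at most $p$, then at least $l$ of them occur with probability at most $(enp/l)^l$.

Given the earlier centres, the probability that $x_j$ is loaded or related to one of them is at most $r^{1/4}$. Hence, except with probability $\exp(-r^{-1.9})$, this happens for at most $r^{-1.9}$ indices. Every index that is not isolated has its centre related to the centre of one of these, and the remaining indices have distinct centres. So at most $K^{O(1)}r^{-1.9}$ indices are not isolated. A union bound over the $\exp(Cr^{-1.82})$ pairs gives (ii).

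A given list violates (iii) with probability at most $\exp(-\rho^{7/2}n)$. A union bound over the lists gives (iii).

By the Borel--Cantelli lemma, (i)--(iii) hold almost surely for all small $r$. We now fix centres with these properties.

\emph{Step 3: a sample produces a short list.} Suppose that $\delta(f,v;g,w)\le r^4$ and that every point of $G_r$ in some ball of radius $\rho$ centred in $\Omega$ has a certificate for $(\tilde v,\tilde w)$. By (i) and (ii), the centres in this ball that have isolated indices form a set $P$ with $\#P\ge c\rho^3n$.

Let $\nu$ be the vector measure on $\mathcal Z$ that equals $Df$ on the first copy and $-Dg$ on the second. By Lemma~\ref{lem:net} and (a), replacing $(\tilde v,\tilde w)$ by $(v,w)$ in the backprojections changes $Z_x$ by at most $CK(r^{0.1}+r^{\alpha/2})o_x\le Y_x$. Therefore \eqref{eq:dual} gives
\begin{equation}\label{eq:zero}
 \Bigl|\int Z_x\cdot d\nu\Bigr|\le\int Y_x\,d|\nu|+2Kr^3\qquad(x\in G_r).
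\end{equation}
Complete $|\nu|/M'$ to a probability measure by putting the missing mass at the extra point. Draw $z_1,\dots,z_k$ independently from it, and let $u_i=(d\nu/d|\nu|)(z_i)$, with any value at the extra point. From now on probabilities refer to this sample. By \eqref{eq:zero} and \eqref{eq:av},
\begin{align*}
 \av_x\mathbb E\,S(x)&\le2\av_x\int Y_x\,d|\nu|+2Kr^3+\Bigl(\frac{M'}k\av_x\int|Z_x|^2d|\nu|\Bigr)^{1/2}\\
 &\le K^{O(1)}\bigl(r^{2+\alpha/5}+r^{2+1/16}\bigr)\le\rho^5b .
\end{align*}
By \eqref{eq:list} and Markov's inequality, the list of the sample satisfies
\begin{equation}\label{eq:short}
 \#L\le\rho^4\#G_r\qquad\text{with probability at least }1-32\rho .
\end{equation}

\emph{Step 4: the list contains too many centres.} Let $x\in P$. On $U_x$ we have $\nu=\rho Dh_x+Df'$, and $x$ is not loaded. By (b),
\[
 \int_{U_x}Z_x\cdot d\nu\ge b-CKr^{5/2},\qquad|\nu|(U_x)\le Cb,\qquad\int_{U_x}Y_x\,d|\nu|\le C\eta b .
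\]
Comparison with \eqref{eq:zero} gives
\[
 \Bigl|\int_{\mathcal Z\setminus U_x}Z_x\cdot d\nu\Bigr|+\int_{\mathcal Z\setminus U_x}Y_x\,d|\nu|\ge\frac b2 .
\]
The sample avoids $U_x$ with probability at least $1-Ckb\ge1/2$. Condition on this event. Then $S_1(x)$ and $S_2(x)$ are sums of independent identically distributed terms bounded by $M'\eta/k\le b/4$. One of the two sums, call it $\Sigma$, has $|\mathbb E\Sigma|\ge b/4$. Its fourth central moment is at most $3(\operatorname{Var}\Sigma)^2+(b/2)^2\operatorname{Var}\Sigma$, so $\mathbb E\Sigma^4\le C(\mathbb E\Sigma^2)^2$. The Paley--Zygmund inequality gives $|\Sigma|\ge b/8$ with conditional probability at least $c$.

By \eqref{eq:list}, each $x\in P$ therefore belongs to $L$ with probability at least $c_1$, where $c_1>0$ does not depend on $r$. Hence $\#(L\cap P)\ge c_1\#P/2$ with probability at least $c_1/2$. By \eqref{eq:short}, some list with $\#L\le\rho^4\#G_r$ contains at least $c\rho^3n$ centres. This contradicts (iii).
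\end{proof}

\subsection{Motion along the rays}

So far each point of one flow has been matched with some point of the other. Since both flows are the identity outside $\Omega$, this matching turns out to be close to the identity.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $v,w\in\U_M$ and $0<\ell<1$. Suppose that for every $x\in\Omega$ there is $y(x)$ such that, for all $t\in[0,1]$,
\begin{equation}\label{eq:hyp}
 |\gamma^w_t(y(x))-\gamma^v_t(x)|\le C\ell^2,\qquad|J^w_t(y(x))-J^v_t(x)|\le C\ell^\alpha .
\end{equation}
Then $\sup_t\|\phi^v_t-\phi^w_t\|_{L^\infty}\le C\ell^{\alpha^3/8}$.
\end{proposition}

\begin{proof}
After enlarging $C$, we may take $y$ piecewise constant on $\Omega$. Put $y(x)=x$ outside $\Omega$, so that \eqref{eq:hyp} holds on $\R^3$. By \eqref{eq:sep}, $|y(x)-y(x')|\le C(|x-x'|+\ell^2)$.

Let $\Gamma=\psi_\ell*y$. This map is the identity outside $Q$. It satisfies $|D\Gamma|\le C$, and $|y(x')-\Gamma(x)|\le C\ell$ for $|x'-x|\le\ell$. For such $x'$, Taylor's formula and \eqref{eq:hyp} give
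\[
 D\gamma^w_t(\Gamma(x))\,(y(x')-\Gamma(x))-D\gamma^v_t(x)(x'-x)=\gamma^v_t(x)-\gamma^w_t(\Gamma(x))+O(\ell^{1+\alpha}).
\]
Integrating against $\nabla\psi_\ell(x-x')\,dx'$, we obtain
\begin{equation}\label{eq:DG}
 D\gamma^w_t(\Gamma(x))\,D\Gamma(x)=D\gamma^v_t(x)+O(\ell^\alpha).
\end{equation}
Subtract \eqref{eq:DG} at two points and use \eqref{eq:sep}. It follows that $u=\det D\Gamma-1$ satisfies
\begin{equation}\label{eq:uhol}
 |u(x)-u(x')|\le C(|x-x'|^\alpha+\ell^\alpha).
\end{equation}

Consider $\Xi_t=\phi^w_t\circ\Gamma\circ(\phi^v_t)^{-1}$ and its displacement along the rays, $d_t=\theta_t\cdot(\Xi_t-\Id)$. Both $u$ and $d_t$ vanish outside $Q$. We compute $\det D\Xi_t$ in two ways. By \eqref{eq:DG}, $\Pi_tD\Xi_t=\Pi_t+O(\ell^\alpha)$, so the determinant is $1+\theta_t\cdot\nabla d_t+O(\ell^\alpha)$. By the chain rule and \eqref{eq:hyp}, it is $1+u\circ(\phi^v_t)^{-1}+O(\ell^\alpha)$. Thus
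\begin{equation}\label{eq:ray}
 \theta_t\cdot\nabla d_t=u\circ(\phi^v_t)^{-1}+O(\ell^\alpha).
\end{equation}
Integration along the rays gives $\|\A^v_tu\|_{L^1}\le C\ell^\alpha$ for all $t$. Theorem~\ref{thm:known} with $\eps=\ell^{\alpha/4}$, together with \eqref{eq:uhol}, yields $\|u\|_{L^2}\le C\ell^{\alpha^2/4}$. Averaging \eqref{eq:uhol} over balls of radius $\ell^{\alpha^2/8}$ then gives $\|u\|_{L^\infty}\le C\ell^{\alpha^3/8}$.

By \eqref{eq:ray} the same bound holds for $d_t$. Also $\Pi_t(\Xi_t-\Id)=O(\ell)$ by \eqref{eq:hyp}. Hence $\phi^w_t\circ\Gamma=\phi^v_t+O(\ell^{\alpha^3/8})$ for all $t$. At $t=0$ this says $\Gamma=\Id+O(\ell^{\alpha^3/8})$, and the claim follows.
\end{proof}

\section{Joint stability and convergence of minimizers}\label{sec:main}

We can now prove the main result.

\begin{theorem}[Uniqueness and H\"older stability]\label{thm:main}
Let $\Omega$, $\V\hookrightarrow H^s$, $\Theta$, $\omega\ge2$ and $\lambda=\lambda(\Theta)$ be as in Section~\ref{sec:pre}. Let $\zeta$ be the texture of Definition~\ref{def:texture} with $0<\beta\le\beta_0(s)$, and put $\kappa=\alpha^3\beta/448$. Then, for every $f_*\in\X$ and every $\eps>0$, the template $f_*+\eps\zeta$ is almost surely $\kappa$-stable.

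In particular, the $\kappa$-stable templates are prevalent and dense in $\X$. If $f$ is one of them, $g\in\X$, $v,w\in\bigcup_M\U_M$, and $\A^v_tf=\A^w_tg$ for all $t\in[0,1]$, then $f=g$ and $v=w$.
\end{theorem}

\begin{proof}
Stability is preserved when a template is multiplied by a positive number, so we may take $\eps=1$. It suffices to treat each integer $M$ separately. Fix a realization $f=f_*+\zeta$ for which the conclusion of Proposition~\ref{prop:random} holds. Let $v,w\in\U_M$ and $\|g\|_\X\le M$, and let $r$ be a small dyadic number with $\delta=\delta(f,v;g,w)\le r^4$.

Every $x\in\Omega$ is within $\rho$ of a point of $G_r$ without a certificate for $(\tilde v,\tilde w)$. Apply Proposition~\ref{prop:match} to that point and to the representatives. By Lemma~\ref{lem:net} and Lipschitz continuity in time, returning to $(v,w)$ changes the tracks and Jacobians by at most $C\rho$ on $[0,1]$. Hence \eqref{eq:hyp} holds with $\ell=\rho^{1/2}$. Proposition~\ref{prop:rigid} gives
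\[
 \sup_t\|\phi^v_t-\phi^w_t\|_{L^\infty}\le Cd,\qquad d=\rho^{\alpha^3/16}.
\]
By Lemma~\ref{lem:bv}, $\|\A^v_t(f-g)\|_{L^1}\le\delta+Cd\le Cd$. Theorem~\ref{thm:known} with $\eps=d^{2/7}$, and Lemma~\ref{lem:bv} again, give $\|f-g\|_{L^2}\le Cd^{1/7}=Cr^{4\kappa}$.

For small $\delta>0$ choose $r$ with $\delta\le r^4<16\delta$. For $\delta=0$ let $r\to0$. For the remaining values of $\delta$, \eqref{eq:stable} holds with a larger constant because its left side is bounded. So $f$ is $\kappa$-stable.

For fixed $M$ and $C$, the templates satisfying \eqref{eq:stable} form a closed subset of $\X$. The $\kappa$-stable templates therefore form a Borel set, which is prevalent and dense by what we have proved. Finally, equal flows have equal velocities.
\end{proof}

We turn to the model \eqref{eq:model}, with one projection per frame. The existence theorem of \cite{WC} assumes forward operators that are bounded from $L^p$ to $L^2$ for some $p<3/2$. A single projection is not, so we include the existence argument for the constrained problem.

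\begin{corollary}[Convergence rate]\label{cor:rate}
Let $f$ be $\kappa$-stable with $\|f\|_{L^\infty}\le M$, and let $v\in\U_M$. Suppose that
\[
 \frac1T\sum_{i=1}^T\|g_i-\A^v_{t_i}f\|_{L^2}^2\le\sigma^2\le1,\qquad\mu_1=\mu_2=\sigma^2+T^{-2}.
\]
Then $\mathcal J$ has a minimizer on $\{g\in\X:\|g\|_{L^\infty}\le M\}\times\U_M$. Every minimizer $(g,w)$ satisfies
\[
 \|g-f\|_{L^2}+\sup_t\|\phi^w_t-\phi^v_t\|_{L^\infty}\le C\,(\sigma+T^{-1})^{\kappa/2},
\]
where $C$ depends on $f$ and $M$ but not on $v$, $\sigma$, $T$ or the noise.
\end{corollary}

\begin{proof}
A minimizing sequence has a subsequence whose templates converge in $L^2$ and whose velocities converge weakly in the closed convex set $\U_M$. Weak convergence of the velocities implies uniform convergence of the flows \cite{You}. By Lemma~\ref{lem:bv} and the $L^\infty$ bound, the deformed images converge in $L^2(\Omega)$, so the data term converges. The penalties are lower semicontinuous. Hence a minimizer $(g,w)$ exists.

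We have $\mathcal J(g,w)\le\mathcal J(f,v)\le C\mu_1$. Therefore $\|g\|_\X\le C$, and the function $e(t)=\|\A^v_tf-\A^w_tg\|_{L^1}$ satisfies $T^{-1}\sum_ie(t_i)\le C(\sigma+T^{-1})$. Apply Lemma~\ref{lem:bv} to the flows followed by a smooth family of rotations taking $\theta_t$ to $\theta_0$. This shows that $e$ is uniformly Lipschitz. Hence $\int_0^1e\le C(\sigma+T^{-1})$ and $\sup e\le C(\sigma+T^{-1})^{1/2}$. Now use \eqref{eq:stable}.
\end{proof}

The following examples show why the hypotheses are there.

\begin{proposition}[Failure of uniqueness]\label{prop:sharp}
Suppose that $C_c^\infty(\Omega;\R^3)$ is continuously included in $\V$, and let $f\in\X$.
\begin{enumerate}
\item[(i)] If $f$ is $C^\infty$ in some ball $B\subset\Omega$, there is a nonzero $w\in\U_1$ such that $(f,w)$ and $(f,0)$ have the same data.
\item[(ii)] For the mass-preserving action $f\mapsto(f/J^w_t)\circ(\phi^w_t)^{-1}$, the conclusion of (i) holds for every $f$.
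\item[(iii)] Without the bound on $Dv$, there are a smooth $v$ and a template $g\ne f$ such that $(f,v)$ and $(g,v)$ have the same data.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B$ be a ball with closure in $\Omega$, let $0\ne\varphi\in C_c^\infty(B)$, and let $\eps>0$ be small.

(i) If $f$ is constant in $B$, take any small nonzero smooth $w$ supported there. Otherwise shrink $B$ so that $f$ is smooth and $\nabla f\ne0$ on its closure. The images $f_t=f+\eps t\,\theta_t\cdot\nabla\varphi$ satisfy $\mathcal T_tf_t=\mathcal T_tf$. They are transported by $w=-\partial_tf_t\,\nabla f_t/|\nabla f_t|^2$, which is smooth, small and compactly supported in $B$.

(ii) The maps $x\mapsto x+\eps t\varphi(x)\theta_t$ form a flow that at time $t$ keeps every point on its ray. It therefore does not change the projection of the mass.

(iii) Let $v$ rotate $B$ rigidly about its centre by rotations taking $\theta_0$ to $\theta_t$, and take $g=f+\theta_0\cdot\nabla\varphi$.
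\end{proof}

\section{Conclusion}

In three dimensions, one rotating parallel projection per time determines a generic template together with its intensity-preserving motion. This holds when the motion vanishes outside the image domain and is slow compared with a scanner that runs at least twice around an analytic Tuy curve. The recovery is H\"older stable under a priori bounds, and the constrained minimizers of the time-discretized model converge at an algebraic rate.

The information about the motion is carried by the fine structure of the template, which in general must be present in every ball. The exponent obtained here is very small, and the constant depends on the template. We have not determined the optimal exponent, and the proof does not cover two dimensions or a circular trajectory.

\begin{thebibliography}{99}
\bibitem{AARW} G.~S.~Alberti, H.~Ammari, F.~Romero and T.~Wintz, Dynamic spike superresolution and applications to ultrafast ultrasound imaging, \emph{SIAM J. Imaging Sci.} 12 (2019).
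\bibitem{BB} S.~Basu and Y.~Bresler, Uniqueness of tomography with unknown view angles, \emph{IEEE Trans. Image Process.} 9 (2000).
\bibitem{BS} M.~Sh.~Birman and M.~Z.~Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967).
\bibitem{BV} M.~Bruveris and F.-X.~Vialard, On completeness of groups of diffeomorphisms, \emph{J. Eur. Math. Soc.} 19 (2017); numbering as in arXiv:1403.2089.
\bibitem{Betal} M.~Burger, H.~Dirks, L.~Frerking, A.~Hauptmann, T.~Helin and S.~Siltanen, A variational reconstruction method for undersampled dynamic X-ray tomography based on physical motion models, \emph{Inverse Problems} 33 (2017).
\bibitem{BDS} M.~Burger, H.~Dirks and C.-B.~Sch\"onlieb, A variational model for joint motion estimation and image reconstruction, \emph{SIAM J. Imaging Sci.} 11 (2018).
\bibitem{BOY} D.~Burrows, O.~\"Oktem and C.~E.~Yarman, Motion-enabled tomography of Gaussian-mixture particles under unknown rigid-body motion with parabolic trajectories, arXiv:2605.18210.
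\bibitem{Cal} A.~P.~Calder\'on, Commutators of singular integral operators, \emph{Proc. Natl. Acad. Sci. USA} 53 (1965).
\bibitem{CGO} C.~Chen, B.~Gris and O.~\"Oktem, A new variational model for joint image reconstruction and motion estimation in spatiotemporal imaging, \emph{SIAM J. Imaging Sci.} 12 (2019).
\bibitem{CO} C.~Chen and O.~\"Oktem, Indirect image registration with large diffeomorphic deformations, \emph{SIAM J. Imaging Sci.} 11 (2018).
\bibitem{DRG} L.~Desbat, S.~Roux and P.~Grangeat, Compensation of some time dependent deformations in tomography, \emph{IEEE Trans. Med. Imaging} 26 (2007).
\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{ERSS} P.~Elbau, M.~Ritsch-Marte, O.~Scherzer and D.~Schmutz, Inverse problems of trapped objects, arXiv:1907.01387.
\bibitem{FSU} B.~Frigyik, P.~Stefanov and G.~Uhlmann, The X-ray transform for a generic family of curves and weights, \emph{J. Geom. Anal.} 18 (2008).
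\bibitem{HQ} B.~N.~Hahn and E.~T.~Quinto, Detectable singularities from dynamic Radon data, \emph{SIAM J. Imaging Sci.} 9 (2016).
\bibitem{HOS} A.~Hauptmann, O.~\"Oktem and C.-B.~Sch\"onlieb, Image reconstruction in dynamic inverse problems with temporal models, arXiv:2007.10238.
\bibitem{HSY} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).
\bibitem{Kat} A.~Katsevich, Reconstruction algorithms for a class of restricted ray transforms without added singularities, arXiv:1603.07617.
\bibitem{LNOS} L.~F.~Lang, S.~Neumayer, O.~\"Oktem and C.-B.~Sch\"onlieb, Template-based image reconstruction from sparse tomographic data, arXiv:1810.08596.
\bibitem{Muk} R.~G.~Mukhometov, The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry, \emph{Dokl. Akad. Nauk SSSR} 232 (1977).
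\bibitem{Pis} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.
\bibitem{Tuy} H.~K.~Tuy, An inversion formula for cone-beam reconstruction, \emph{SIAM J. Appl. Math.} 43 (1983).
\bibitem{vH} M.~van Heel, Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction, \emph{Ultramicroscopy} 21 (1987).
\bibitem{WC} Z.~Wei and C.~Chen, A mathematical study of joint image reconstruction and motion estimation using optimal control, arXiv:2310.13635.
\bibitem{You} L.~Younes, \emph{Shapes and Diffeomorphisms}, Springer, 2010.
\end{thebibliography}

\end{document}
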